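# Unbounded importance for a noise variable in binary regression trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable importance (VIMP) can be defined by sending cases to randomly chosen daughter nodes. When all terminal values converge, this VIMP is asymptotically bounded by the node mean squared errors of maximal subtrees. We show that consistency of the tree gives no bound at all. Our example has normal errors, $d$ binary predictors, one continuous noise variable, and trees grown by Breiman's algorithm. The trees are consistent, yet the VIMP of the noise variable tends to infinity. We find its exact rate of growth and a sharp threshold in $d$ beyond which it tends to zero. Divergence persists for fully grown trees and, under arbitrarily slight skewness, for forests of any size. It is caused by repeated cases in the bootstrap sample and disappears under sampling without replacement.

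## Contents

1. Introduction
2. Binary regression trees
3. VIMP by random daughter assignment
4. The spine of a tree
5. Peels
6. VIMP for a single tree
7. Forests

## 1. Introduction

A binary regression tree passes a case through a sequence of left-right decisions and reports the average response in the node where it stops. In CART [1], each decision comes from the split that most reduces the residual sum of squares. A random forest [2] averages many such trees, each grown on a bootstrap sample with a random set of *mtry* candidate variables at every node.

Ishwaran [3] defined the importance $\Delta_v$ of a variable $x_v$ by replacing decisions with coin tosses, from the first split on $x_v$ onward. If each terminal value converges to its true value, the limit of $\Delta_v$ is a sum of node mean squared errors over maximal subtrees [3, Corollary 1]. For forests the corresponding sum is an upper bound [3, Theorem 3]. It never exceeds the squared range of the regression function. Section 3.1 of [3] notes that a noise variable can appear informative, and informally proposes two remedies: averaging over trees, and tossing coins only at splits on $x_v$.

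We show that the convergence hypothesis cannot be weakened to $L_2$-consistency, and that both remedies can fail. Take standard normal errors, $d$ binary predictors of which a fixed number carry the signal, and one continuous noise variable $x_v$. Stop splitting at nodes of size $n^\gamma$, where $0<\gamma<1$. For $(\log\log n)^{3/2}\le\log d=O(\log n)$ the tree is consistent. Nevertheless, with either way of tossing coins,

$$\Delta_v\sim 2\sqrt{\log d\,\log\log d}\longrightarrow\infty$$

as long as this expression stays below $(1-\delta)\log\log n$. If it stays above $(1+\delta)\log\log n$, then $\Delta_v\to0$. Section 7 extends the result to forests.

The idea is as follows. Once the signal has been resolved, the best binary split reduces the sum of squares by about $4\log d$. A case with error $\varepsilon$, repeated $w$ times in the bootstrap sample, beats this split if it has the smallest value of $x_v$ in its node and $w\varepsilon^2>4\log d$. In the most likely such event, both $w$ and $|\varepsilon|$ are large. A path of length $\log n$ offers many opportunities for it. The resulting daughter receives almost no test cases, but a coin sends half of them there. Most of the work lies in showing that nothing else happens along an adaptively chosen path of this length.

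The preference of CART for unbalanced splits is classical [1, 4]. Cattaneo, Klusowski and Yu [5] used it to show that small integrated error can coexist with large uniform error. Strobl et al. [6] found by simulation that the bootstrap contributes to bias in variable selection and importance. Li and Melikechi [7] proved that, in fixed dimension, impurity importance favors continuous over categorical predictors, and Durst, Fröhlich and Behr [8] proved a selection bias for stumps with correlated predictors. Impurity importance, however, is bounded by the sample variance of the response. For permutation importance, Bénard, Da Veiga and Scornet [9] obtained finite limits, equal to zero for an independent noise variable. We know of no earlier example in which the test-error importance of such a variable diverges in a consistent forest.

Our results are asymptotic. The growth is slow, and we make no claim about its size in particular data sets. On the other hand, the signal and the error distribution are fixed, and we impose neither sample splitting nor a balance condition on the tree.

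## 2. Binary regression trees

Let $\mathbf x=(x_1,\dots,x_d,x_v)$, with $v=d+1$, have independent coordinates. The first $d$ are Bernoulli$(1/2)$ and are called *markers*. The last is uniform on $[0,1]$. The learning data $\mathscr L$ consist of $n$ independent cases from the model

$$Y=\mu(x_1,\dots,x_s)+\varepsilon,$$

where $s\ge0$ and $\mu$ are fixed. We assume that every face of $\{0,1\}^s$ of positive dimension is divided by some coordinate into halves on which $\mu$ has different averages. This holds for linear $\mu$ with nonzero coefficients, and for Lebesgue almost every $\mu$.

The error is independent of $\mathbf x$, with mean zero and variance $\sigma^2$. For some $\beta\ge1$, it satisfies

$$\lim_{x\to\infty}\frac{\log\mathbb P\{\varepsilon>x\}}{x^2}=-\frac12,\qquad \limsup_{x\to\infty}\frac{\log\mathbb P\{\varepsilon<-x\}}{x^2}\le-\frac\beta2.\tag{2.1}$$

The standard normal has $\beta=1$. The skew-normal density $2\phi(x)\Phi(\alpha x)$ with $\alpha>0$, after centering, has $\beta=1+\alpha^2$.

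Throughout, $n\to\infty$ and

$$(\log\log n)^{3/2}\le\log d=O(\log n).\tag{2.2}$$

Two scales will be important:

$$U=4\sigma^2\log d,\qquad \lambda=\sqrt{U\log U}.$$

DEFINITION 1. Let $w_i$ be the number of times case $i$ occurs in a bootstrap sample of size $n$. A node is a set $A$ of cases with $w_i\ge1$. It has $|A|$ distinct cases, weight $W(A)=\sum_Aw_i$, and mean $\bar Y_A=\sum_Aw_iY_i/W(A)$. The *gain* from splitting it into $S$ and $A\setminus S$ is the reduction in sum of squares,

$$\Big(\sum_{i\in S}w_i(Y_i-\bar Y_A)\Big)^2\Big(\frac1{W(S)}+\frac1{W(A\setminus S)}\Big).\tag{2.3}$$

Fix $\rho>0$, $k_0\ge1$ and $0\le\gamma<1$. Each node draws a uniform random set of $mtry\ge\rho(d+1)$ candidate variables and uses their split of largest gain. Ties go to the lowest variable index and then to the lowest cut. A split value lies between the two adjacent observed values. A node is terminal, with value $\bar Y_A$, if $W(A)\le k_0n^\gamma$ or no candidate can split it.

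The case $\gamma=0$ covers fully grown trees and the usual default of a fixed node size.

## 3. VIMP by random daughter assignment

Let $\hat\mu(\mathbf x)$ be the prediction of the tree for an independent test case $(Y,\mathbf x)$. We consider both noising rules described in [3].

* *Rule 1.* From the first split on $x_v$ onward, choose every daughter by a fair coin.
* *Rule 2.* Choose the daughter by a fair coin at splits on $x_v$, and follow $\mathbf x$ at all other splits.

Write $\hat\mu_v(\mathbf x)$ for the terminal value reached. The VIMP of $x_v$ is the increase in expected squared prediction error. Equivalently,

$$\Delta_v=\mathbb E(\hat\mu_v(\mathbf x)-\mu(\mathbf x))^2-\mathbb E(\hat\mu(\mathbf x)-\mu(\mathbf x))^2.\tag{3.1}$$

Unless stated otherwise, our results hold for both rules.

Call a probability *negligible* if it is $O((\log n)^{-q})$ for every $q$. We write "w.h.p." for "outside an event of negligible probability". The letters $c$ and $C$ denote positive constants. By (2.2), $\log\log n=O(U^{2/3})$, so $d^{-c}$ and $\exp(-cU^{0.68})$ are negligible. Every terminal value is bounded by $\max_i|Y_i|$, whose fourth moment is $O(\log^2n)$. By the Cauchy–Schwarz inequality, negligible events therefore contribute $o(1)$ to (3.1).

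Besides the inequalities of Hoeffding, Bernstein and Rosenthal, we use two classical facts.

* A sum sampled without replacement has a moment generating function no larger than that of the sum sampled with replacement [10, Theorem 4].
* Kolmogorov's converse exponential inequality [11, Lemma 8.1]: if $\xi_i$ are independent fair signs, $x\to\infty$ and $x\max_i|a_i|/\|a\|_2\to0$, then

$$\mathbb P\Big\{\sum_i\xi_ia_i\ge x\|a\|_2\Big\}\ge\exp\{-(1+o(1))x^2/2\}.\tag{3.2}$$

## 4. The spine of a tree

We first study a path on which $x_v$ may be cut only near the ends of a node. Lemma 3 will show that this restriction is never binding. Put

$$h=U^{0.05},\qquad r=\lceil U^{0.68}\rceil,\qquad M=\lceil U^{20}\rceil,\qquad N_t=n2^{-t},$$

and let $t_*$ be the largest $t$ with $N_t\ge e^{\sqrt U}$. Fixed powers of $U$ and of $\log(dN_t)$ are $N_t^{o(1)}$. This and all later estimates are uniform in $t\le t_*$.

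DEFINITION 2. The *spine* is built in rounds $t=0,\dots,t_*$, beginning at the root $A_0$. Round $t$ starts at a node $A_t$. Its *zone* $Z_t$ consists of the $M$ lowest and the $M$ highest cases of $A_t$ in the order of $x_v$. At each node of the round, draw a candidate set and take its best split, allowing a cut on $x_v$ only if one side lies within $Z_t$.

* If the split is on $x_v$, that side is called a *peel*. Remove it and continue the round.
* If the split is on a marker, a fair coin selects the daughter $A_{t+1}$ and the round ends.

The spine ignores the node size $k_0n^\gamma$. It halts early if $|A_t|\le4M$ or no split is available.

A round has at most $2M+1$ nodes, so we may draw $2M+1$ candidate sets for each round in advance. The total number of nodes is bounded by a power of $\log n$.

Let $\mathscr F_t$ be generated by all weights, responses and markers of the learning cases, the candidate sets and coins of rounds before $t$, and the ordered zones $Z_0,\dots,Z_t$. The construction has two basic properties.

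**(P1)** Given $\mathscr F_t$, the cases of $A_t\setminus Z_t$ are in uniformly random order.

**(P2)** Whatever has happened before, a case survives the coin of a round with probability at most $1/2$.

Property (P2) is immediate. For (P1), note that a round uses no information about the order outside its zone. Surviving members of a zone belong to the next zone. Filling the vacancies reveals an initial and a final segment of a uniform order, which leaves the rest uniform. In particular, each zone is filled by at most $2M$ successive uniform draws without replacement.

### 4.1. Composition of the nodes

Let $z_i\in\{0,1\}^s$ be the first $s$ markers of case $i$, and put $b_i=w_i+|\varepsilon_i|$. A case is *heavy* if $w_i\ge1$ and $\max(w_i,|\varepsilon_i|)>h$. Let $\mathscr G$ consist of the functions

$$1\{w\ge1\},\quad w,\quad w\varepsilon,\quad w^2,\quad w^2\varepsilon,\quad w^2\varepsilon^2,\quad w(1+|\varepsilon|)1\{\text{heavy}\},$$

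and two further functions of $(w,\varepsilon)$, to be chosen in Lemma 5. These two may depend on $n$, are bounded by 1, and vanish at $w=0$. In the expectation $\mathbb Eg$, the variable $w$ is Poisson$(1)$ and independent of $\varepsilon$.

DEFINITION 3. A node $A$ is *$t$-regular* if $\sum_Ae^{b_i}\le dN_t$ and there is a face $Q$ of $\{0,1\}^s$, containing $z_i$ for all $i\in A$, such that

$$\Big|\sum_{i\in A}g(w_i,\varepsilon_i)1\{z_i=z\}-\frac{N_t}{|Q|}\mathbb Eg\Big|\le N_t^{2/3}\qquad(z\in Q,\ g\in\mathscr G).\tag{4.1}$$

In such a node, $|A|\sim(1-e^{-1})N_t$, $W(A)\sim N_t$ and $b_i\le\log(dN_t)$. The mean $\bar Y_A$ is within $o(1)$ of the average of $\mu$ on $Q$. Since $\mathbb Ew^2=2$, the weighted residuals $R_i=w_i(Y_i-\bar Y_A)$ satisfy

$$\sum_AR_i=0,\qquad\sum_AR_i^2=(2\sigma^2+2\operatorname{Var}_Q\mu+o(1))N_t.\tag{4.2}$$

**Lemma 1.** *W.h.p. the spine does not halt early, every node of round $t$ is $t$-regular, and:*

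*(a) at every node some candidate marker has gain at least $(1-o(1))U$;*

*(b) in rounds $t\ge r$, the face $Q$ is a point and every marker has gain at most $(1+o(1))U$.*

PROOF. By a diagonal argument, it suffices to prove (a) and (b) with a fixed small $\eta>0$ in place of $o(1)$.

*Unused markers.* Fix $j>s$ and put $\xi_{ij}=2x_{ij}-1$. Delete $j$ from all candidate sets. The resulting spine is independent of the signs $\xi_{ij}$. It agrees with the true spine up to and including the node at which $j$ is used. Hoeffding's inequality and a union bound show that, w.h.p.,

$$\Big(\sum_A\xi_{ij}a_i\Big)^2\le(2+\eta)\log d\,\sum_Aa_i^2\tag{4.3}$$

at every spine node $A$ and for every $j>s$ not yet used. Here $a_i$ is either $R_i$ or one of the summands in (4.1). Indeed, each of these inequalities fails with probability at most $2d^{-1-\eta/2}$.

*Regularity.* By (P2), $\mathbb E\sum_{A_t}e^{b_i}\le CN_t$. Markov's inequality gives the first condition of Definition 3.

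Let $Q$ be the face selected by the splits on the first $s$ markers, and let $D_t$ be the largest deviation in (4.1) for $A_t$. For independent Poisson weights, Rosenthal's inequality gives $\mathbb P\{D_0>n^{0.6}\}=O(n^{-2})$. Bootstrap weights are Poisson weights conditioned on an event of probability at least $c/\sqrt n$. Hence $D_0\le n^{0.6}$ w.h.p.

Suppose $A_t$ is regular. Removing peels changes each sum in (4.1) by at most $N_t^{o(1)}$. By (4.3), a split on $j>s$ halves each sum, with error at most $N_t^{1/2+o(1)}$. A split on $j\le s$ halves $Q$ and preserves the remaining sums. Thus $D_{t+1}\le D_t/2+N_t^{0.6}$, except that the factor $1/2$ may be absent in $s$ rounds. It follows that

$$D_t\le C\sum_{u\le t}2^{u-t}N_u^{0.6}=O(N_t^{0.6}),$$

which closes the induction and covers all nodes within each round.

*Part (a).* A spine node is specified by the values of at most $\log_2n$ markers and an interval of ranks of $x_v$. There are $\exp\{O(\log^2n)\}$ specifications. Fix one, along with a round and one of its candidate sets. Condition on all the data except the markers $j>s$ absent from the specification. This determines the node and whether it is regular.

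By (2.3), the gain of such a marker is at least $(\sum_A\xi_{ij}R_i)^2/W(A)$. If the node is regular, (3.2) and (4.2) show that this exceeds $(1-\eta)U$ with probability at least $d^{-1+\eta/2}$. The candidate set contains at least $\rho d/2$ such markers, and they are independent. All of them fail with probability at most $\exp(-\rho d^{\eta/2}/2)$. The union bound is negligible because $d^{\eta/2}$ exceeds every power of $\log n$. This proves (a) and, with regularity, excludes early halting.

*Part (b).* By (4.3), an unused marker $j>s$ gives both daughters weight $(1/2+o(1))W(A)$. By (4.2) and (4.3) its gain is $O(U)$, and it is at most $(1+\eta)U$ when $Q$ is a point. Any allowed cut on $x_v$ has gain at most $N_t^{o(1)}$.

If $Q$ is not a point, some marker $j\le s$ has gain at least $cN_t$, by the assumption on $\mu$. The first candidate set of the round contains it with probability at least $\rho$, and the dimension of $Q$ then drops. Fewer than $s$ successes in $r$ such trials is a negligible event. □

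### 4.2. The order within a node

**Lemma 2.** *W.h.p. the following hold for every $t\le t_*$. The cases of $A_t$ are listed from either end, and the residuals $R_i$ are computed in $A_t$.*

*(a) Among the first $M$ cases, at most $U$ are heavy and all have $b_i\le3\log d$.*

*(b) For every set $S$ of consecutive cases among the first $M$, the sum of $R_i$ over the non-heavy cases of $S$ is at most $U^{0.45}|S|^{1/2}$ in absolute value.*

*(c) For $M\le j\le2|A_t|/3$, the sum of the first $j$ residuals is at most $\sqrt{Uj}/10$ in absolute value.*

PROOF. First let $A$ be a fixed $t$-regular node in uniformly random order. We show that (a)–(c) fail with probability at most $\exp(-cU^{0.7})$.

By (4.1), the average of $w_i(1+|\varepsilon_i|)1\{\text{heavy}\}$ over $A$ is $O(e^{-ch}+N_t^{-1/3})=o(1/M)$. So more than $U$ of the first $M$ cases are heavy with probability at most $e^{-U}$. The fraction of cases with $b_i>b$ is at most $2de^{-b}$. This proves (a).

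The terms $R_i1\{\text{not heavy}\}$ are $O(h^2)$. Their average is $o(1/M)$, since $\sum_AR_i=0$. By Hoeffding's inequality, each of the at most $M^2$ sets in (b) fails with probability at most $2\exp(-cU^{0.9}/h^4)=2\exp(-cU^{0.7})$.

For (c), cover the range of $j$ by $O(\log n)$ intervals $[J/2,J]$ with $M\le J\le2|A|/3$. Given $J$, put $b=3\log(dJ)$. With probability at least $1-1/d$, none of the first $J$ cases has $b_i>b$. The truncated terms $R_i1\{b_i\le b\}$ are $O(b^2)$ and have average square $O(1)$. Their average is $O(db^2e^{-b})=o(1/J)$.

Let $V_j$ be their centered partial sums. The sequence $V_j/(|A|-j)$ is a martingale, as in [12]. Doob's inequality gives

$$\mathbb P\Big\{\max_{j\le J}V_j\ge x\Big\}\le\inf_{\theta>0}e^{-\theta x/3}\,\mathbb Ee^{\theta V_J}\le\exp\Big(-\frac{cx^2}{J+b^2x}\Big),$$

where the second step is Bernstein's bound. The same holds for $-V_j$. For $x=\sqrt{UJ}/20$ the right side is at most $e^{-cU}$, because $J\ge U^{20}$. This proves (c) for a fixed node.

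The order of $A_t$ itself need not be uniform, since earlier peels were chosen by inspecting it. To deal with this, let $t\ge r$ and $u=t-r$. A *script* prescribes three things for each of the rounds $u,\dots,t-1$: how many lowest cases to remove, how many highest cases to remove, and which candidate set of the round to use. The best marker in that set is then split, and the coin of the round selects the daughter. At most $(2M+1)^{3r}$ scripts are needed, and the spine follows one of them.

Fix a script and let $A$ be the node it reaches, or the empty set if it cannot be carried out. The script inspects the order only by removing initial and final segments. So, given $\mathscr F_u$, the candidate sets, the coins and the removed cases, the set $A$ is determined and $A\setminus Z_u$ is in uniform order. The probability that $A$ is regular, avoids $Z_u$, and violates (a)–(c) is therefore at most $\exp(-cU^{0.7})$. The sum over scripts is negligible, because their number is $\exp\{O(U^{0.68}\log U)\}$.

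Finally, (P2) gives

$$\mathbb P\{A_t\cap Z_{t-r}\ne\emptyset\}\le2M2^{-r},\tag{4.4}$$

which is negligible. For $t<r$, start the scripts at the root without conditioning on any zone. □

**Lemma 3.** *On the events of Lemmas 1 and 2, the following hold. A peel $S$ of round $t$ satisfies*

$$\Big(\sum_SR_i\Big)^2\ge(1-o(1))\,U\,W(S),\tag{4.5}$$

*with residuals computed in $A_t$. The peels of a round have total weight $O(U^6)$. Every split on the spine is the split that Definition 1 would choose without the restriction to zones.*

PROOF. Cases in the zone have $w_i=O(U)$ and $R_i=O(U^2)$. Thus the node mean moves by at most $U^{O(1)}/N_t$ during a round, and (4.5) follows from (2.3) and Lemma 1(a).

By Lemma 2(b), the non-heavy cases contribute $o(\sqrt{UW(S)})$ to the sum in (4.5). So every peel contains a heavy case, and a round has at most $2U$ peels. The heavy cases contribute $O(U^3)$, which forces $W(S)=O(U^5)$. Hence the cases removed in a round have total weight $O(U^6)$ and total absolute residual $O(U^8)$.

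Consider a forbidden cut at a node $A$ of the round, and let $S$ be the side with fewer cases. It consists of the first $j$ cases from one end of $A_t$, less those already removed, where $M<j\le2|A_t|/3$. Both sides have weight at least $|S|\sim j$. The removals and the change of mean each alter the residual sum by $O(U^8)=o(\sqrt{Uj})$. By Lemma 2(c) the gain is at most $(1+o(1))U/50$, so the cut loses to a marker. □

From now on we identify the spine, w.h.p., with a path in the actual tree, up to the node where the tree stops splitting.

## 5. Peels

Define the *cost* of a case by

$$\psi_i=w_i\log(ew_i)+\tfrac12\varepsilon_i^2\big(1\{\varepsilon_i\ge0\}+\beta1\{\varepsilon_i<0\}\big).$$

Let $K_t$ be the total cost of the heavy cases in $Z_t$. The next lemma shows that a peel costs at least about $\lambda$, and that there is essentially one way to attain this cost.

**Lemma 4.** *On the events of Lemmas 1 and 2, let $S$ be a peel of round $t$.*

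*(a) We have $K_t\ge(1-o(1))\lambda$.*

*(b) If $K_t\le(1+o(1))\lambda$, then $S$ contains a case $i$ with*

$$w_i\sim W(S)\sim\lambda/\log U,\qquad\varepsilon_i^2\sim\lambda.$$

*All other errors in $S$ are uniformly $o(\sqrt\lambda)$. If $\beta>1$, then $\varepsilon_i>0$.*

PROOF. Let $H$ be the set of heavy cases in $S$, and write

$$W=W(S),\qquad\kappa^2=\sum_Hw_i^2,\qquad y=\sum_H\varepsilon_i^2.$$

Note that $\kappa\le W$. Replacing $R_i$ by $w_i\varepsilon_i$ on $H$ changes the sum by $O(W(H))=O(\sqrt{K_tW})$. Therefore, whenever $K_t=o(U)$, (4.5) and Lemma 2(b) give

$$(1-o(1))UW\le\Big(\sum_Hw_i\varepsilon_i\Big)^2\le\kappa^2y\le W\kappa y.\tag{5.1}$$

We may assume $K_t\le2\lambda$. Then $y\le4\lambda$, so $\kappa\ge U/(5\lambda)$ and $\log\kappa\ge(1/2-o(1))\log U$. The function $\log(ew)/w$ decreases for $w\ge1$, and $w_i\le\kappa$ on $H$. Hence $\sum_Hw_i\log(ew_i)\ge\kappa\log(e\kappa)$, and

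$$K_t\ge(1-o(1))\frac{\kappa\log U+y}2\ge(1-o(1))\sqrt{\kappa y\log U}\ge(1-o(1))\lambda.\tag{5.2}$$

This proves (a).

Under the hypothesis of (b), all terms in (5.2) are asymptotically equal. Thus $\kappa\log U\sim y\sim\lambda$ and $\kappa y\sim U$. All terms in (5.1) are then asymptotically equal as well, so $W\sim\kappa$ and $|\sum_Hw_i\varepsilon_i|\sim\kappa\sqrt y$.

Since $\kappa^2\le W\max_Hw_i$, some $i\in H$ has $w_i\sim W$. The other weights in $H$ have sum of squares $o(\kappa^2)$, so they contribute $o(\kappa\sqrt y)$ to the sum. Hence $\varepsilon_i^2\sim y$, and the other errors in $H$ have sum of squares $o(\lambda)$. Errors outside $H$ are at most $h=o(\sqrt\lambda)$ in absolute value. Finally, $\varepsilon_i<0$ would give $K_t\ge(1+\beta-o(1))\lambda/2$, which is impossible if $\beta>1$. □

We next show that peels occur about once in $e^\lambda$ rounds.

**Lemma 5.** *Fix $0<\delta<1/5$ and $c_0>0$.*

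*(a) If $N_t\ge n^{c_0}$ and $x\le U^{0.7}$, then $\mathbb P\{K_t>x\}\le2e^{-(1-\delta)x}$, up to a negligible term.*

*(b) Let $t_1=\lceil e^{(1+2\delta)\lambda}\rceil$. If $N_{t_1}\ge n^{c_0}$, then w.h.p. at least $U$ peels occur before round $t_1$.*

PROOF. (a) By (2.1) and Stirling's formula, $\mathbb E(e^{\theta\psi};w\ge1)<\infty$ for every $\theta<1$. Put $\Lambda=U^{0.7}$ and

$$g=e^{(1-\delta)\min(\psi,\Lambda)}1\{\text{heavy}\}.$$

A heavy case has cost at least $h$, so $\mathbb Eg\le e^{-ch}$. Include $e^{-\Lambda}g$ in $\mathscr G$. Since $e^\Lambda=n^{o(1)}$, the average of $g$ over a regular node of any round $u\le t$ is $o(1/(Mr))$.

Consider the draws that fill the zones in rounds $\max(t-r,0),\dots,t$, counting only draws from regular nodes. There are at most $2M(r+1)$ of them, and the regularity of a node is determined before its draws are made. Let $K'$ be the sum of $\min(\psi,\Lambda)1\{\text{heavy}\}$ over these draws. Each draw multiplies $e^{(1-\delta)K'}$ by a factor of conditional mean $1+o(1/(Mr))$. So $\mathbb Ee^{(1-\delta)K'}\le2$.

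By Lemma 1 and (4.4), w.h.p. these draws include all of $Z_t$. In that case $K'\ge\min(K_t,\Lambda)$, and Markov's inequality applies.

(b) Call a case *special* if $w=\lceil U/\lambda\rceil$ and $\varepsilon\ge\sqrt{(1+\delta)\lambda}$. For Poisson $w$, this has probability

$$p=\exp\{-(1+\delta/2+o(1))\lambda\}=n^{-o(1)}.$$

Include its indicator in $\mathscr G$. Call a node *good* for round $t\le t_1$ if it is $t$-regular, its face is a point, and all its markers have gain at most $(1+\delta/2)U$. At least a fraction $p/2$ of the cases of a good node are special. Separating a special case from the rest has gain at least $(1+\delta-o(1))U$.

Consider a block of rounds $u,\dots,u+r$, and condition on $\mathscr F_u$. For $r$ rounds, run the script that removes nothing and always uses the first candidate set. Let $A$ be the node reached. With probability at least $1/2$ it avoids $Z_u$, and its order is then uniform. If it is also good, then with probability at least $\rho p/2$ its lowest case is special and $v$ belongs to the first candidate set of round $u+r$.

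Unless there is a peel earlier in the block, $A=A_{u+r}$. Thus, with conditional probability at least $\rho p/4$, either the block contains a peel or the spine fails to reach a good node $A_{u+r}$. By Lemma 1, w.h.p. the second alternative never occurs.

There are $\lfloor t_1/(r+1)\rfloor$ disjoint blocks before round $t_1$. The number in which one of the alternatives occurs dominates a binomial variable with mean at least $e^{\delta\lambda}$. Such a variable exceeds $U$ w.h.p. □

## 6. VIMP for a single tree

Peels have almost no effect on ordinary prediction.

**Lemma 6.** *The error $\mathbb E(\hat\mu(\mathbf x)-\mu(\mathbf x))^2$ is $o(1)$ if $\gamma>0$. It is $O(\sqrt U)=o(\lambda)$ if $\gamma=0$.*

PROOF. No marker is split twice on a path, so the markers of the test case can serve as the coins of the spine. The test case follows the spine until the tree stops or the case falls into a peel.

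Insert its value of $x_v$ into the order. This does not affect the spine. As in (P1), while the value has stayed between the two halves of every zone, its position among the cases outside the zone is uniform. The probability that it first fails to stay there in round $u$, with $A_u$ regular, is therefore $O(M/N_u)$.

By Lemma 3, the split values of peels lie strictly inside the halves of the zone. Apart from a negligible event, the test case thus enters a peel in round $t$ with probability at most $\sum_{u\le t}O(M/N_u)=O(M/N_t)$. All responses in $A_t$ are $O(\log(dN_t))$. Hence peels contribute at most

$$C\sum_{t\le t_*}\frac{M\log^2(dN_t)}{N_t}=o(1).$$

Suppose the case enters no peel. If $\gamma>0$, the tree stops at a regular node in a round with $N_t\asymp n^\gamma$. This round lies between $r$ and $t_*$, so the node mean is $\mu(\mathbf x)+o(1)$.

If $\gamma=0$, the case reaches $A_{t_*}$, and its squared error is at most $\max_{A_{t_*}}\varepsilon_i^2$. By (P2), $\mathbb E\sum_{A_{t_*}}e^{\varepsilon_i^2/4}\le CN_{t_*}$. Jensen's inequality bounds the expected maximum by $4\log(1+CN_{t_*})=O(\sqrt U)$. □

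We can now prove the main result.

**Theorem 1.** *Assume the model of Section 2, and use either noising rule.*

*(i) Suppose $\limsup\lambda/\log\log n<1$. If $\gamma>0$, then*

$$\Delta_v\sim\lambda\sim2\sigma\sqrt{\log d\,\log\log d}.$$

*If $\gamma=0$, then $(1/2-o(1))\lambda\le\Delta_v\le(1+o(1))\lambda$.*

*(ii) Suppose $\liminf\lambda/\log\log n>1$ and $\gamma>0$. Then $\Delta_v\to0$.*

PROOF. Under either rule, the noised case takes each daughter with probability $1/2$ at every split. Use its choices at marker splits as the coins of the spine, continuing with fresh coins after it leaves. It leaves at each peel with probability $1/2$.

(i) For small fixed $\delta$ we have $t_1=o(\log n)$, so $N_{t_1}=n^{1-o(1)}$. W.h.p. the tree does not stop on the spine before round $t_1$. By Lemma 5(b), w.h.p. the case enters a peel $S$ before that round. Then $\hat\mu_v(\mathbf x)=O(U)$, by Lemma 2(a). By Lemma 5(a), up to a negligible term,

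$$\mathbb P\Big\{\max_{t<t_1}K_t>(1+5\delta)\lambda\Big\}\le2t_1e^{-(1-\delta)(1+5\delta)\lambda}\le4e^{-\delta\lambda}=o(U^{-2}).\tag{6.1}$$

Let $\delta$ tend to zero sufficiently slowly. Outside an event contributing $o(1)$ to the squared error, $S$ is then as in Lemma 4(b). Let $i$ be its dominant case.

If $S$ is terminal, then $\hat\mu_v(\mathbf x)=\bar Y_S=\varepsilon_i+o(\sqrt\lambda)$. This always happens when $\gamma>0$, since $W(S)\le\lambda$.

Otherwise, we claim that the split of $S$ isolates $i$. Fix a candidate set. The probability that some bipartition of some set of at most $\lambda$ cases is realized by none of its markers is at most

$$(2n+1)^{\lambda}\exp(-\rho d\,2^{-\lambda}/2).$$

This is negligible because $2^\lambda=d^{o(1)}$. So w.h.p. $S$ is split by a marker, into the best of all its bipartitions.

In a best bipartition, each case is at least as close to the mean of its own daughter as to the other mean. Otherwise moving it would reduce the sum of squares. The daughter containing $i$ has mean $\varepsilon_i+o(\sqrt\lambda)$. The other mean, like every response other than $Y_i$, is $o(\sqrt\lambda)$. Hence $i$ is alone, as claimed. The case reaches it with probability $1/2$, and otherwise receives a value that is $o(\sqrt\lambda)$.

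In summary, outside an event contributing $o(1)$ to the squared error,

$$\hat\mu_v(\mathbf x)-\mu(\mathbf x)=I\varepsilon_i+o(\sqrt\lambda),\qquad\varepsilon_i^2\sim\lambda.\tag{6.2}$$

Here $I=1$ if $\gamma>0$. If $\gamma=0$, then $I$ is an indicator with $\mathbb P\{I=1\}\ge1/2-o(1)$. Now apply (3.1) and Lemma 6.

(ii) Choose $\delta>0$ so that $(1-\delta)^2\lambda\ge\log\log n+\delta\lambda$ for large $n$. Apply Lemmas 4(a) and 5(a) to the rounds with $N_t\ge n^{\gamma/2}$. Up to a negligible term, a peel occurs before the tree stops with probability at most

$$C\log n\;e^{-(1-\delta)^2\lambda}=O(e^{-\delta\lambda}).$$

W.h.p. the terminal value is $O(U)$, so this event contributes $o(1)$. Outside it the case meets no split on $x_v$, and $\hat\mu_v(\mathbf x)=\hat\mu(\mathbf x)$. By Lemma 6, both terms of (3.1) tend to zero. □

The transition occurs at

$$\log d\sim\frac{(\log\log n)^2}{8\sigma^2\log\log\log n}.$$

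Below it, adding irrelevant markers increases the importance of $x_v$, because only more extreme cases can win a split. Above it, such cases are too rare to be met on a path.

**Corollary 1.** *Let $\gamma>0$. The maximum of $\Delta_v$ over $(\log\log n)^{3/2}\le\log d\le\log n$ is $(1+o(1))\log\log n$.*

PROOF. For the lower bound, apply Theorem 1(i) with $\lambda\sim(1-\delta)\log\log n$ and let $\delta\to0$. For the upper bound, pass to a subsequence on which $\lambda/\log\log n$ has a limit in $[0,\infty]$. Theorem 1 covers every limit except 1. In that case the tree stops before round $t_1$ for each fixed $\delta$, and (6.1) applies to the rounds before it stops. Lemma 4(b) then bounds the noised error by $(1+o(1))\lambda$, as before. □

**Remark 1.** Let $\gamma>0$ and use Rule 2. Noising up a marker is the same as replacing it by an independent copy, so by Lemma 6 its VIMP is at most $(\max\mu-\min\mu)^2+o(1)$. In case (i), the noise variable therefore outranks every signal variable by an unbounded factor. By contrast, replacing $x_v$ by an independent copy leaves the law of the test case unchanged, so the population permutation importance of $x_v$ for the tree is exactly zero.

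## 7. Forests

Grow $B$ trees independently given $\mathscr L$, and noise them up independently. Let $\Delta_{F_v}$ be the quantity (3.1) for the averaged predictors. The number $B$ may depend on $n$ in any way.

**Theorem 2.** *Under the conditions of Theorem 1(ii), $\Delta_{F_v}\to0$. Under those of Theorem 1(i), put $q=1$ if $\gamma>0$ and $q=1/2$ if $\gamma=0$. Then, uniformly in $B$,*

$$(q/B-o(1))\lambda\le\Delta_{F_v}\le(1+o(1))\lambda.$$

*If also $\beta>1$, then $\Delta_{F_v}\ge(q^2-o(1))\lambda$ uniformly in $B$. In particular, for $\beta>1$ and $\gamma>0$, the forest is consistent and $\Delta_{F_v}\sim\lambda$, however many trees it contains.*

PROOF. By Jensen's inequality, the error of the forest is at most that of one tree, with or without noising. Together with Lemma 6, this gives the first assertion and the upper bound. It also shows that the error without noising is $o(\lambda)$, and $o(1)$ when $\gamma>0$.

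Let $X_b$ be the noised prediction of tree $b$ minus $\mu(\mathbf x)$. Given $(\mathscr L,\mathbf x)$, these variables are independent and identically distributed. Hence $\mathbb EX_1X_2\ge0$, and

$$\mathbb E\Big(\frac1B\sum_{b=1}^BX_b\Big)^2\ge\max\Big\{\frac{\mathbb EX_1^2}B,\ (\mathbb EX_1)^2\Big\}.$$

By (6.2), $\mathbb EX_1^2\ge(q-o(1))\lambda$. If $\beta>1$, Lemma 4(b) shows that $\varepsilon_i>0$ in (6.2), so $\mathbb EX_1\ge(q-o(1))\sqrt\lambda$. □

For normal errors, Theorem 2 gives divergence for each fixed $B$. We do not claim it uniformly in $B$, since peels of opposite signs can cancel. Skew-normal errors with any $\alpha>0$ remove this cancellation. A VIMP that is computed tree by tree and then averaged has expectation $\Delta_v$, so Theorem 1 applies to it for every $B$.

**Remark 2.** Theorems 1 and 2 also hold if, at each split on $x_v$, the case is sent to the daughter opposite to its own. This is the "anti" option of [13]. By the proof of Lemma 6, w.h.p. the test value lies between the halves of the zone in all rounds with $N_t\ge n^{c_0}$. The case therefore enters the first peel in these rounds, and the rest of the argument is unchanged.

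### 7.1. Implications for random forests

The divergence needs both repeated cases and a coin that ignores the sizes of the daughters. Removing either is enough. The second modification below is the random branch assignment of Neville and Tan [14].

**Theorem 3.** *Let $\gamma>0$, and let $d$ be any sequence satisfying (2.2). Then $\Delta_v\to0$ and $\Delta_{F_v}\to0$ under each of the following modifications.*

*(a) Trees are grown on the full sample, or on a fixed fraction of it drawn without replacement.*

*(b) In Rule 2, a daughter is chosen with probability proportional to its weight.*

PROOF. By Jensen's inequality, it suffices to show that both terms of (3.1) tend to zero for one tree.

(a) Replace $n$ by the subsample size, so that all $w_i=1$. Now $\mathbb Ew^2=1$. Lemmas 1–3, 5(a) and 6 hold with the same proofs, except that $U$ becomes $U/2$ in the gain bounds of Lemma 1 and in (4.5).

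Suppose a round with $K_t\le U^{0.7}$ has a peel. Since $\kappa^2=|H|\le W$, the argument for (5.1) gives $(1/2-o(1))UW\le Wy$. This contradicts $y\le2K_t$. By Lemma 5(a), w.h.p. there is therefore no peel before the tree stops, and Lemma 6 finishes the proof.

(b) By Lemma 3, the noised case enters a peel in round $t$ with probability $O(U^6/N_t)$, and then has squared error $O(U^2)$. The total contribution is $o(1)$. Otherwise the case follows its own markers to the last spine node of the tree, whose mean is $\mu(\mathbf x)+o(1)$. □

## References

[1] Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

[2] Breiman, L. (2001). Random forests. *Machine Learning* **45** 5–32.

[3] Ishwaran, H. (2007). Variable importance in binary regression trees and forests. *Electronic Journal of Statistics* **1** 519–537.

[4] Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* **99** 75–118.

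[5] Cattaneo, M. D., Klusowski, J. M. and Yu, R. (2026). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

[6] Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures: illustrations, sources and a solution. *BMC Bioinformatics* **8** 25.

[7] Li, J. and Melikechi, O. (2026). Just add noise: debiasing tree-based variable importance in mixed data. arXiv:2609.14083.

[8] Durst, A., Fröhlich, B. and Behr, M. (2026). When independent noise outranks correlated signal: max-selection bias in random forests. arXiv:2612.38959.

[9] Bénard, C., Da Veiga, S. and Scornet, E. (2022). Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika* **109** 881–900.

[10] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

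[11] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[12] Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics* **2** 39–48.

[13] Ishwaran, H. and Kogalur, U. B. (2026). *randomForestSRC: Fast Unified Random Forests for Survival, Regression, and Classification*. R package.

[14] Neville, P. G. and Tan, P.-Y. (2014). A forest measure of variable importance resistant to correlations. *Proceedings of the Joint Statistical Meetings*.
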